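# Multivariate Functional Principal Component Analysis from Two Linked Measurements per Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

In multivariate functional principal component analysis, curves, images and other elements share one eigenproblem. Under the usual sampling designs, one rough or high-dimensional element can therefore slow down estimation for the others. We show that this loss disappears if the measurement sites can be chosen so that small groups of subjects share random sites.

For a centred process with bounded fourth moments, two noisy measurements on each of $N$ subjects then determine any isolated eigenvalue at rate $N^{-1/2}$. No smoothness is assumed, and the constants do not depend on the domains. Up to sign, the same holds for the value of the eigenfunction at a preassigned point. A whole element of the eigenfunction is estimated at the rate given by its own smoothness and dimension. For the leading component on cubes, the eigenvalue and element rates are minimax over all designs, including sequential ones.

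The estimator averages characteristic polynomials, which gives an unbiased estimate of a Fredholm determinant. If the mean number of measurements per subject diverges, however slowly, a variant is asymptotically equivalent to the sample eigenvalue from completely observed data. Finally, among non-adaptive designs, chains of $(\frac12+o(1))\log N/\log\log N$ linked sites are necessary and sufficient for root-$N$ estimation of the leading eigenvalue.

## 1 Introduction

Many studies record several functional variables per subject, on domains that need not have the same dimension. Happ and Greven (2018) developed multivariate functional principal component analysis (MFPCA) for such data, with sparse cognitive trajectories and brain images as their application. Their error bounds use one convergence rate for all univariate covariance estimators, so the hardest element governs every part of the result. We ask whether this is unavoidable when each subject can be measured only a few times.

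A rank-one process illustrates the problem. Let $X=\xi f$ with $\mathbb E\xi^2=1$, where $f$ consists of a curve $f^{(1)}$ and an image $f^{(2)}$. The eigenvalue is $\nu=\|f\|^2$, and the curve element of the eigenfunction is $f^{(1)}/\|f\|$. Both involve the squared norm of the image. Suppose that the image is three-dimensional with Hölder exponent $1/4$, and that each of $N$ subjects is measured at a fixed number of independent uniform sites. Then the worst-case squared error for both targets is at least of order $N^{-1/2}$, even if the curve is constant and observed exactly (Prop. 6).

Now draw three random sites and measure three subjects, one at each pair of sites. The product of the six measurements has mean $\nu^3$, however rough the image is. For a process of infinite rank, such a triangle gives only the third spectral moment. Cycles of all lengths must then be combined without losing the parametric rate.

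Existing theory for discretely observed functional data mainly treats independent sites or a common grid (Yao et al., 2005; Hall et al., 2006; Cai and Yuan, 2011). For grids, minimax rates are given by Belhakem et al. (2025) and Holzmann and Wilk (2026), and Belhakem (2026) also considers one random grid shared by all subjects. For independent sites, Yan and Yao (2026) obtain optimal rates for eigenfunctions. Chang and Hu (2026) find the minimax squared error $N^{-1}+(NS)^{-8s/(4s+1)}$ for eigenvalues, with $S$ sites per subject and a periodic class of smoothness $s$ on an interval. These results rest on smoothness or approximation conditions over the whole domain.

Without smoothness, eigenvalues can be approximated from a random kernel matrix (Koltchinskii and Giné, 2000; Bhattacharjee et al., 2024). For accuracy $\epsilon$, Swartworth and Woodruff (2025) use about $\epsilon^{-4}$ exact entries, or $\epsilon^{-3}$ adaptively chosen ones for a positive semidefinite matrix, and need no eigengap. Kong and Valiant (2017) and Chun et al. (2024) estimate spectral moments by cycle products and recover the spectrum by moment matching.

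We show that an eigenvalue with gap $\delta$ can be estimated to accuracy $\epsilon\le\delta$ from $O(\delta^{-2}\epsilon^{-2})$ subjects, each measured twice with noise at sites drawn in advance. The process only has to be centred with bounded fourth moments. Each element of the eigenfunction can then be estimated at the rate for a mean function on its own domain, whatever the other elements look like. We also determine how much linking between subjects is needed.

The construction draws on several known ideas. The series behind it is that of Carleman (1921). Expected characteristic polynomials are central to Marcus et al. (2015). Dereziński and Mahoney (2019) remove inversion bias by averaging with determinants, and Dereziński et al. (2020) use a Poisson sample size to exchange determinant and expectation. Our variance calculation is a version of the Fock space representation of Poisson functionals (Last and Penrose, 2011), proved here directly.

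Section 2 gives the model and the basic identity. Section 3 contains the estimators and their error bounds, and Section 4 the lower bounds. Section 5 discusses limitations. All proofs follow the references.

## 2 Theoretical Foundations of Linked Designs

### 2.1 Data Structure and Notation

Let $X=(X^{(1)},\dots,X^{(p)})$, where $X^{(j)}$ is defined on a compact set $\mathcal T_j\subset\mathbb R^{d_j}$ of positive volume with uniform distribution $\mu_j$. We regard $X$ as one jointly measurable process on the disjoint union $\mathcal T$ of the domains. Fix weights $w_j>0$ with sum one and put $\mu=\sum_jw_j\mu_j$. Up to scaling, the scalar product of $\mathcal H=L^2(\mu)$ is the weighted scalar product of Happ and Greven (2018). The norm of $L^2(\mu_j)$ is written $\|\cdot\|_{(j)}$.

The subjects $X_1,\dots,X_N$ are independent copies of $X$. We assume:

**(A1)** $\mathbb EX(t)=0$ for all $t$. A measurement at the site $t$ returns $Y(t)=X(t)+\varepsilon$. Given the subjects, the chosen sites and all earlier measurements, $\varepsilon$ is centred and its law depends only on $t$.

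**(A2)** $\mathbb EY(t)^4\le1$ for all $t$.

Any other known bound in (A2) can be handled by rescaling. By Jensen's inequality, $\mathbb EX(t)^4\le1$ as well.

Let $C(s,t)=\mathbb EX(s)X(t)$, and let $\Gamma$ be the covariance operator on $\mathcal H$. Its eigenvalues $\nu_1\ge\nu_2\ge\dots\ge0$ sum to at most one. For $\nu_q>0$, write $\psi_q$ for the normalized eigenfunction and $\rho_q=\langle X,\psi_q\rangle$ for the score. We use the everywhere defined version $\psi_q(t)=\mathbb E[X(t)\rho_q]/\nu_q$. Sums over $q$ run over the positive eigenvalues.

The component of interest has index $m$. With $\nu_0=\infty$ and a known $\delta\in(0,1]$, it satisfies

**(A3)** $\nu_{m-1}-\nu_m\ge\delta$ and $\nu_m-\nu_{m+1}\ge\delta$.

Eigenfunctions are treated through a more general target. Let $Z$ be a statistic recorded on a subject, with values in a separable Hilbert space. The pairs $(X,Z)$ are independent and identically distributed across subjects. They are independent of the group sites drawn below and of the errors at those sites. Suppose that a known $V$ satisfies
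$$\mathbb E\|Z\|^2\le V,\qquad \sup_t\mathbb E\big[Y(t)^2\|Z\|^2\big]\le V. \tag{1}$$
The regression coefficient of $Z$ on the $q$-th score is
$$\zeta_q=\mathbb E[Z\rho_q]/\nu_q .$$
For example, $Z=Y(t)$ gives $\zeta_q=\psi_q(t)$ and $V=1$.

### 2.2 A Determinant Identity for Linked Measurements

A *linked group* with intensity $\lambda$ is formed as follows. Draw $n\sim\operatorname{Poisson}(\lambda)$ and independent sites $t_1,\dots,t_n$ from $\mu$. For each ordered pair $a\ne b$, measure a new subject at $t_a$ and $t_b$, and let $A_{ab}$ be the product of the two values. Put $A_{aa}=0$, $A=(A_{ab})_{a,b=1}^n$ and
$$F(x)=\det\Big(I-\frac{A}{\lambda x}\Big),\qquad x\in\mathbb C\setminus\{0\}.$$

To include $Z$, fix an *anchor* $u\in\mathcal T$ and use two further subjects for each $a$. The first gives $A_{a0}=Y(t_a)Y(u)$, and the second gives $A_{0a}=Y(t_a)Z$. Define
$$M(x)=\frac1{\lambda x}\sum_{a,b=1}^nA_{0a}\Big[\operatorname{adj}\Big(I-\frac A{\lambda x}\Big)\Big]_{ab}A_{b0}.$$
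An empty group has $F=1$ and $M=0$.

The Carleman–Fredholm determinant of $\Gamma$ is
$$D(x)=\prod_q(1-\nu_q/x)\,e^{\nu_q/x}.$$
It is entire in $1/x$, and its zeros are the positive eigenvalues. Let $r(x)$ be the distance from $x$ to $\{0,\nu_1,\nu_2,\dots\}$.

**Proposition 1.** *Assume (A1), (A2) and (1). If $\lambda r(x)^2\ge50$, then*
$$\mathbb EF(x)=D(x),\qquad \mathbb E\Big|\frac{F(x)}{D(x)}-1\Big|^2\le\frac{50}{\lambda r(x)^2},$$
$$\mathbb EM(x)=D(x)\sum_q\frac{\nu_q^2\,\psi_q(u)}{x-\nu_q}\,\zeta_q,\qquad \mathbb E\Big\|\frac{M(x)}{D(x)}\Big\|^2\le\frac{100V|x|^2}{r(x)^2}.$$

Thus a group of fixed expected size carries unbiased information on the infinite-dimensional eigenproblem. There is no truncation or smoothing bias to balance against the variance.

## 3 Multivariate FPCA under Linked Designs

### 3.1 Estimation of Eigenvalues and Eigenfunctions

Steps 1 and 2 below estimate the eigenvalue. Steps 3 and 4 estimate $\zeta_m$.

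1. Put $\lambda=800/\delta^2$ and form $G=\lfloor N/(4\lambda^2)\rfloor$ independent linked groups. Reserve $n(n-1)+3n$ subjects for a group with $n$ sites. If $G=0$, or if more than $N$ subjects would be needed, steps 2 and 3 return zero.

2. Let $\bar F$ be the average of $F$ over the groups. List its zeros with multiplicity by decreasing real part. Let $\hat\nu_m$ be the $m$-th zero if it exists, is simple and lies in $(0,2]$. Otherwise put $\hat\nu_m=0$.

3. Draw one anchor $u\sim\mu$ for all groups, and let $\bar M$ be the average of $M$. Let $\hat Q$ be the projection of
$$\frac{\bar M(\hat\nu_m)}{\hat\nu_m^2\,\bar F'(\hat\nu_m)}$$
onto the ball of radius $\sqrt V/\delta$. Use the remaining $n$ subjects of each group to compute $\hat P$ in the same way, with $Z=Y(u)$ and $V=1$. Both are zero if $\hat\nu_m=0$.

4. For $l=1,\dots,\lfloor\sqrt{N/2}\rfloor$, run steps 1–3 independently on disjoint sets of $N_l=\lfloor N/(2l^2)\rfloor$ subjects. Put $\hat\zeta_m=\hat Q_l/\hat P_l^{1/2}$ for the first $l$ with $\hat P_l\ge1/4$. If there is none, put $\hat\zeta_m=0$.

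The quantities in step 3 estimate $\psi_m(u)\zeta_m$ and $\psi_m(u)^2$. Step 4 protects against an anchor at which the eigenfunction is small. All sites are drawn before any measurement is taken.

**Extensions:** If the mean is unknown, replace each subject by half the difference of two subjects measured at the same sites. This process is centred, satisfies (A2) and has covariance $C/4$. The rates in Props. 2 and 3 are therefore unchanged, with no smoothness condition on the mean.

### 3.2 Error Bounds

In this subsection $c$ is an absolute constant. In particular, it does not depend on $p$, the domains or the weights.

**Proposition 2 (Eigenvalues).** *Assume (A1)–(A3). Steps 1 and 2 measure each subject at most twice, and*
$$P\big(|\hat\nu_m-\nu_m|>\epsilon\big)\le\frac{c}{N\delta^2\epsilon^2}\quad(0<\epsilon\le\delta),\qquad \mathbb E(\hat\nu_m-\nu_m)^2\le\frac c{N\delta^4}.$$

**Proposition 3 (Eigenfunctions).** *Assume (A1)–(A3) and (1). There is a random sign $\varsigma$, not depending on the choice of $Z$, such that*
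$$\mathbb E\|\hat\zeta_m-\varsigma\zeta_m\|^2\le\frac{cV}{N\delta^{10}}. \tag{2}$$
*In particular:*

1. *For any preassigned $t\in\mathcal T$, two measurements per subject give $\psi_m(t)$, up to sign, with mean squared error at most $c/(N\delta^{10})$.*

2. *Let $\Pi$ be the orthogonal projection onto any $J$-dimensional subspace of $L^2(\mu_j)$, and let $S\ge1$. With at most $S+1$ measurements per subject, there is an estimator satisfying*
$$\mathbb E\|\hat\psi_m^{(j)}-\varsigma\psi_m^{(j)}\|_{(j)}^2\le\|\psi_m^{(j)}-\Pi\psi_m^{(j)}\|_{(j)}^2+\frac c{\delta^{10}}\Big(\frac1N+\frac J{NS}\Big). \tag{3}$$

Bound (3) has the form of the usual bound for a projection estimator of a mean function. Its only approximation term concerns the single function $\psi_m^{(j)}$. The other elements, the other eigenfunctions and the paths of $X^{(j)}$ may be arbitrarily rough. If $Z$ is a scalar outcome with bounded fourth moment, (2) also gives the root-$N$ rate for a coefficient of principal component regression.

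### 3.3 Asymptotic Equivalence to Complete Observation

The constants above are large. For eigenvalues, the loss relative to complete observation vanishes once the number of measurements may grow.

Form $G$ independent *batches*. A batch has a $\operatorname{Poisson}(\gamma)$ number of subjects and, independently, a $\operatorname{Poisson}(\lambda)$ number of sites drawn from $\mu$. Each of its subjects is measured once at each of its sites. With $\mathbf Y$ the resulting matrix of subjects by sites, put
$$F(x)=\det\Big(I-\frac{\mathbf Y^\top\mathbf Y}{\gamma\lambda x}\Big).$$
Let $\hat x$ be the result of step 2 for these polynomials, and let $N^*$ be the total number of subjects in the batches. Define $\tilde\nu_m=G\gamma\hat x/N^*$ if $1\le N^*\le N$, and $\tilde\nu_m=0$ otherwise.

**Proposition 4.** *Fix a distribution satisfying (A1) and (A2) for which $\nu_m$ is positive and simple. Let $G\gamma=N-N^{2/3}$, $\gamma\to\infty$ and $\lambda/\gamma\to\infty$. Then*
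$$\tilde\nu_m=\frac1N\sum_{i=1}^N\langle X_i,\psi_m\rangle^2+o_p(N^{-1/2}).$$
*Hence $\sqrt N(\tilde\nu_m-\nu_m)$ converges in law to $\mathrm N(0,\operatorname{Var}\rho_m^2)$.*

The sample eigenvalue from $N$ complete, noise-free observations has the same expansion (Dauxois et al., 1982). The mean number $\lambda$ of measurements per subject may grow arbitrarily slowly, in any dimension. Measurement error needs no correction, because it only multiplies $\mathbb EF$ by a function without zeros.

## 4 Comparison with Other Designs

Throughout this section $m=1$, $p\ge2$, the domains $\mathcal T_1$ and $\mathcal T_2$ are unit cubes, and $\delta\le\min(w_1,w_2)/32$ is fixed. Let $\mathcal P$ be the class of distributions satisfying (A1)–(A3). The risk for $\nu_1$ is the mean squared error. The risk for $\psi_1^{(1)}$ is $\mathbb E\min_\pm\|\hat\psi\pm\psi_1^{(1)}\|_{(1)}^2$.

**Proposition 5 (Minimax Rates over All Designs).** *Fix $s>0$ and $H\ge2w_1^{-1/2}$. Consider the distributions in $\mathcal P$ for which $\psi_1^{(1)}$ has $s$-Hölder norm at most $H$. Minimize the maximal risk over all estimators and all designs, possibly randomized and sequential, with at most $S\ge2$ measurements per subject. The result is of order*
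$$N^{-1}\quad\text{for }\nu_1,\qquad\qquad N^{-1}+(NS)^{-2s/(2s+d_1)}\quad\text{for }\psi_1^{(1)}.$$
*The constants do not depend on $N$, $S$ or $d_2,\dots,d_p$.*

The classical designs do not have this property. Under them, the second element affects the first even when the first is trivial.

**Proposition 6 (Classical Designs).** *Fix $s>0$. Consider the distributions in $\mathcal P$ for which the paths of $X^{(1)}$ are constant, the paths of $X^{(2)}$ have $s$-Hölder norm at most one, and the errors are Gaussian. Even if $X^{(1)}$ and the error law are revealed, the minimax risks for $\nu_1$ and for $\psi_1^{(1)}$ are at least of order*

1. *$n^{-2s/d_2}$, for any deterministic design with $n\ge1$ distinct sites in $\mathcal T_2$;*
2. *$(NS)^{-8s/(4s+d_2)}$, if each subject has its own $S$ independent uniform sites in $\mathcal T_2$.*

Both exponents tend to zero with $s/d_2$. The second is the quadratic functional exponent of Bickel and Ritov (1988). For eigenvalues on an interval, bounds of these two types are due to Holzmann and Wilk (2026) and Chang and Hu (2026). Prop. 6 records that they pass from one element to another.

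It remains to ask how much linking is needed. Call a design *non-adaptive* if its finitely many sites and their assignment to subjects are chosen independently of the data. Join two distinct sites whenever some subject is measured at both. The design has *depth at most $K$* if, almost surely, no self-avoiding path in this graph has more than $K$ vertices. Let $\mathcal R(N,K)$ be the minimax risk for $\nu_1$ over $\mathcal P$, optimized over non-adaptive designs of depth at most $K$.

**Proposition 7 (Necessary and Sufficient Depth).** *There are constants $c_1,c_2>0$, depending only on $\delta$ and the weights, such that for all $N\ge1$ and $K\ge2$,*
$$c_1\Big\{\frac1N+(4K+4)^{-2K-2}\Big\}\le\mathcal R(N,K)\le c_2\Big\{\frac1N+\Big(\frac{c_2}K\Big)^{2K}\Big\}.$$
*The upper bound is attained with two measurements per subject, by a procedure that does not use $\delta$. The lower bound also holds for $\psi_1^{(1)}$, even if the paths of $X^{(1)}$ are constant.*

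Designs of bounded depth are therefore not uniformly consistent over $\mathcal P$. The smallest depth that gives eigenvalue risk $O(1/N)$ is
$$K=\Big(\frac12+o(1)\Big)\frac{\log N}{\log\log N}.$$

## 5 Discussion and Outlook

Whether a difficult element limits the rate of a whole MFPCA depends on the design. With deterministic or independent sites it can (Prop. 6). With linked sites, isolated eigenvalues are estimable at the parametric rate, and each element of the eigenfunction at its own rate (Props. 2, 3 and 5). Prop. 7 quantifies the coordination between subjects that this takes.

The upper bounds require control over the sites. They concern the planning of a study, or the choice of which values to read from large images, and do not apply to data already collected at uncontrolled visit times. They estimate population quantities and do not recover individual scores. The weights are fixed in advance.

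The numerical constants and the powers of $\delta$ are not claimed to be sharp, and finite-sample performance has not been examined. Multiple eigenvalues and an analogue of Prop. 4 for eigenfunctions are not treated here.

## Proofs of Propositions

Write $z=1/x$ and $[k]=\{1,\dots,k\}$. The scalar product of $\mathcal H$ is extended bilinearly to complex functions. For measurable $v:\mathcal T\to[0,1]$, put
$$D_v(x)=\exp\Big(-z\int v\,d\mu\Big)D(x).$$
Constants $c$ may change from line to line. The first lemma is a bordered form of the classical Fredholm–Carleman series.

**Lemma 1.** *Let $t_1,t_2,\dots$ be independent with law $\mu$. Let $\Sigma_l$ be the $l\times l$ matrix with diagonal entries $v(t_a)$ and off-diagonal entries $C(t_a,t_b)$. For a $k\times k$ matrix $Q$, $k\ge0$, functions $f_1,g_1,\dots,f_k,g_k\in\mathcal H$ and $r(x)>0$,*
$$\sum_{l\ge0}\frac{(-z)^l}{l!}\,\mathbb E\det\begin{pmatrix}Q&(f_a(t_b))\\(g_b(t_a))&\Sigma_l\end{pmatrix}=D_v(x)\det\big(Q_{ab}+\langle f_a,(x-\Gamma)^{-1}g_b\rangle\big).$$
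*The left side is entire in $z$.*

*Proof.* Expand the determinant along its first $k$ rows and columns. This gives at most $(k+l)^{2k}$ terms. Each is a minor of $\Sigma_l$ times at most $2k$ other entries, and each site occurs in at most two of these entries. Hadamard's inequality bounds the minor by $l^{l/2}$, and the remaining product has expected modulus bounded uniformly in $l$. Hence the series is entire.

Now use the Leibniz formula. A permutation of the $k+l$ indices consists of cycles among the sites, together with a permutation $\sigma$ of $[k]$ in which a possibly empty path of sites is inserted between each $a$ and $\sigma(a)$. Distinct cycles and paths involve independent sites. Including signs and the factors $-z$, their expected weights are:

- $-z\int v\,d\mu$ for a fixed site;
- $-z^h\operatorname{tr}\Gamma^h$ for a cycle of $h\ge2$ sites;
- $z^h\langle f_a,\Gamma^{h-1}g_{\sigma(a)}\rangle$ for a path of $h\ge1$ sites, and $Q_{a\sigma(a)}$ for the empty path.

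A set of $h$ labelled sites carries $(h-1)!$ cycles and $h!$ paths. By the exponential formula, the series equals, for small $z$,
$$\exp\Big(-z\int v\,d\mu-\sum_{h\ge2}\frac{z^h}h\operatorname{tr}\Gamma^h\Big)\det\Big(Q_{ab}+\sum_{h\ge1}z^h\langle f_a,\Gamma^{h-1}g_b\rangle\Big).$$
This is the stated right side. Analytic continuation completes the proof. ∎

**Proof of Prop. 1.** Put $A_{00}=0$, and let $O$ be $\emptyset$ or $\{0\}$. Write $A[I]=(A_{ab})_{a,b\in O\cup I}$ and
$$\Phi=\sum_{I\subset[n]}(-z/\lambda)^{|I|}\det A[I].$$
Expansion in principal minors gives $\Phi=F(x)$ for $O=\emptyset$ and $\Phi=M(x)$ for $O=\{0\}$. A determinant whose row $0$ is Hilbert-valued is understood coordinatewise. Hadamard's inequality remains valid for it, by summing over coordinates.

*1. A second moment identity.* Regard the entries as part of an infinite array independent of $n$. Let $\mathcal F_k$ be generated by $t_1,\dots,t_k$ and the entries of $A[[k]]$. Put
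$$\Phi_k=\sum_{l\ge0}\frac{(-z)^l}{l!}\,\mathbb E\big[\det A[[k+l]]\,\big|\,\mathcal F_k\big].$$
We claim that
$$\mathbb E\Phi=\Phi_0,\qquad \mathbb E\|\Phi\|^2=\sum_{k\ge0}\frac{\mathbb E\|\Phi_k\|^2}{k!\,(\lambda|x|^2)^k}. \tag{4}$$
The first identity follows from $\mathbb E\binom nl=\lambda^l/l!$.

For the second, classify pairs $I,I'\subset[n]$ by the sizes $k,l,l'$ of $I\cap I'$, $I\setminus I'$ and $I'\setminus I$. The expected number of such pairs is $\lambda^{k+l+l'}/(k!\,l!\,l'!)$. Given the sites in $I\cap I'$ and the entries of $A[I\cap I']$, the two determinants are independent, because their remaining sites and subjects are disjoint. Summing over $l$ and $l'$ gives (4).

To justify the rearrangement, note that the rows are independent given the sites. Hadamard's inequality, (A2) and (1) give
$$\mathbb E\|\det A[[k+l]]\|^2\le(1+V)(k+l+1)^{k+l+1}\le e(1+V)(4e)^{k+l}k!\,l!.$$
The sum of absolute values is therefore at most a constant times
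$$\sum_k\Big(\frac{4e}{\lambda|x|^2}\Big)^k\Big(\sum_l\frac{(2\sqrt e\,|z|)^l}{\sqrt{l!}}\Big)^2.$$
This is finite because $\lambda|x|^2\ge50$.

*2. Evaluation of $\Phi_k$.* Given the sites, the entries are independent, and the determinant is affine in each of them. Entries outside $A[[k]]$ may therefore be replaced by their conditional means. Apply Lemma 1 with $v=0$, with $f_a=g_a=C(t_a,\cdot)$ for $a\ge1$, and with $f_0=\mathbb E[ZX(\cdot)]$ and $g_0=C(u,\cdot)$. This yields
$$\Phi_k=D(x)\det(A_{ab}+R_{ab})_{a,b\in O\cup[k]},\qquad R_{ab}=\langle f_a,(x-\Gamma)^{-1}g_b\rangle .$$
The functions $f_a,g_b$ are orthogonal to $\ker\Gamma$, since $\langle X,h\rangle=0$ almost surely whenever $\Gamma h=0$. With $t_0=u$, it follows that
$$R_{ab}=\sum_q\frac{\nu_q^2\psi_q(t_a)\psi_q(t_b)}{x-\nu_q}\quad(a\ge1),\qquad R_{0b}=\sum_q\frac{\nu_q^2\psi_q(t_b)}{x-\nu_q}\,\zeta_q.$$
Taking $k=0$ gives both expectations in the proposition.

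*3. Bounds.* The variables $\rho_q/\sqrt{\nu_q}$ are orthonormal. Bessel's inequality gives
$$\sum_q\nu_q\psi_q(t)^2\le1\quad\text{for every }t,\qquad \sum_q\nu_q\|\zeta_q\|^2\le V. \tag{5}$$
Also $\nu_q/|x-\nu_q|\le1+|x|/r(x)\le2|x|/r(x)$. Put $\kappa=3|x|/r(x)$. By Cauchy–Schwarz, given the sites, $A_{ab}+R_{ab}$ has second moment at most $\kappa^2$ for $a\ge1$, and at most $V\kappa^2$ for $a=0$.

Hadamard's inequality now bounds $\mathbb E\|\Phi_k/D\|^2$ by $(k\kappa^2)^k$ if $O=\emptyset$, and by $V((k+1)\kappa^2)^{k+1}$ if $O=\{0\}$. Let $\vartheta=9e/(\lambda r(x)^2)\le1/2$. Using $k^k\le e^kk!$ in (4),
$$\mathbb E|F/D-1|^2\le\sum_{k\ge1}\vartheta^k\le2\vartheta,\qquad \mathbb E\|M/D\|^2\le eV\kappa^2\sum_{k\ge0}(k+1)\vartheta^k\le4eV\kappa^2 .$$
These imply the stated bounds. ∎

Let $\mathcal C_0$ be the circle $|x-\nu_m|=\delta/2$. Let $\mathcal C$ be its union with the two lines $\operatorname{Re}x=\nu_m\pm\delta/2$. By (A3), $r(x)\ge\delta/2$ on $\mathcal C$. Since $|1-\nu_q/x|^{-1}\le1+\nu_q/r(x)$, we have
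$$|z|\le2/\delta,\qquad |D_v(x)|\ge e^{-6/\delta}\qquad\text{on }\mathcal C. \tag{6}$$

**Lemma 2.** *Assume (A3). Let $P$ be a real polynomial in $1/x$ with constant term one, and suppose that $\eta=\sup_{\mathcal C}|P/D_v-1|\le1/2$. Then the $m$-th zero $\hat x$ of $P$ is real and simple, it is the only zero inside $\mathcal C_0$, and $|\hat x-\nu_m|\le\delta\eta$.*

*Proof.* In the variable $z$, the half-plane to the right of either line is a disc with $0$ on its boundary. Both functions equal one at $z=0$. By Rouché's theorem, $P$ has $m-1$ zeros to the right of the right line, $m$ zeros to the right of the left line, and one zero inside $\mathcal C_0$. This last zero is thus the $m$-th, and it is real by conjugation symmetry.

The argument principle and integration by parts give
$$\hat x-\nu_m=-\frac1{2\pi i}\oint_{\mathcal C_0}\log(P/D_v)\,dx .$$
The claim follows from $|\log(P/D_v)|\le2\eta$. ∎

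**Proof of Prop. 2.** If $G=0$, the bounds hold for large $c$. Otherwise $G\asymp N\delta^4$. The number of subjects reserved for a group has mean at most $2\lambda^2$ and variance at most $c\lambda^4$. By Chebyshev's inequality, the budget $N$ is exceeded with probability at most $c/G$. We analyse $\bar F$ as if subjects were unlimited and add this event to the failure event.

Put $h=\bar F/D-1$ and $\eta=\sup_{\mathcal C}|h|$. Let $U$ be the open $\delta/4$-neighbourhood of $\mathcal C$. It lies in a vertical strip of width $3\delta/2$, and $r(x)\ge\max(\delta/4,|\operatorname{Im}x|)$ on $U$. Hence Prop. 1 applies on $U$, and $\int_Ur^{-2}\le24$ with respect to area. Since $h$ is holomorphic on $U$, the mean value inequality gives
$$\mathbb E\eta^2\le\frac{16}{\pi\delta^2}\int_U\mathbb E|h|^2\le\frac{16}{\pi\delta^2}\cdot\frac{50\cdot24}{G\lambda}\le\frac8G .$$

Let $\mathcal E$ be the event that the budget is respected and $\eta\le1/2$. Then $P(\mathcal E^c)\le c/G$. On $\mathcal E$, Lemma 2 gives $|\hat\nu_m-\nu_m|\le\delta\eta$. Off $\mathcal E$, the error is at most two. The mean squared error is thus at most $c/G$. By Markov's inequality, the tail probability is at most $c\delta^2/(G\epsilon^2)$ for $\epsilon\le\delta$. ∎

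**Proof of Prop. 3.**

*1. One anchor.* Condition on $u$. By (5), $\|\psi_m(u)\zeta_m\|\le\sqrt V/\delta$, so the projection in step 3 cannot increase the error. On the event $\mathcal E$ of the previous proof, the residue theorem shows that the error before projection is
$$\frac1{2\pi i}\oint_{\mathcal C_0}\Big(\frac{\bar M}{\bar F}-\frac{\mathbb EM}D\Big)\frac{dx}{x^2}=\frac1{2\pi i}\oint_{\mathcal C_0}\frac{(\bar M-\mathbb EM)/D-h\,\mathbb EM/D}{1+h}\,\frac{dx}{x^2}.$$
By Prop. 1, the last numerator has second moment at most $cV|x|^2/(G\delta^2)$. The contour has length $\pi\delta$, and on it $|x|\ge\delta/2$ and $|1+h|\ge1/2$. The contribution of $\mathcal E$ to the mean squared error is therefore at most $cV/(G\delta^2)$.

Off $\mathcal E$, the squared error is at most $4V/\delta^2$. Thus, with $\beta=c\delta^{-6}\ge1$,
$$\mathbb E\big[\|\hat Q-\psi_m(u)\zeta_m\|^2\,\big|\,u\big]\le\frac{\beta V}N,\qquad \mathbb E\big[(\hat P-\psi_m(u)^2)^2\,\big|\,u\big]\le\frac\beta N. \tag{7}$$
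For large $c$ this also covers $G=0$.

*2. Selection of the anchor.* Call a run accepted if $\hat P\ge1/4$. For an accepted run, let $\varsigma$ be the sign of $\psi_m(u)$, taken as $+1$ at zero. Since $\big|\hat P^{1/2}-|\psi_m(u)|\big|\le2|\hat P-\psi_m(u)^2|$,
$$\|\hat Q/\hat P^{1/2}-\varsigma\zeta_m\|\le2\|\hat Q-\psi_m(u)\zeta_m\|+4\|\zeta_m\|\,|\hat P-\psi_m(u)^2|.$$
By (5) and (7), the expected squared error of run $l$ on its acceptance event is at most $c\beta V/(\delta N_l)$.

Since $\int\psi_m^2\,d\mu=1$ and $\psi_m^2\le1/\delta$, we have $\mu(\psi_m^2\ge1/2)\ge\delta/2$. Let $L$ be the number of runs with $N_l\ge32\beta$. By (7) and Chebyshev's inequality, each of these runs is accepted with probability at least $\delta/4$, independently of the others.

The probability that none of them is accepted is at most
$$e^{-\delta L/4}\le\frac c{\delta^2(L+1)^2}\le\frac{c\beta}{\delta^2N}.$$
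In that case the squared error is at most $9V/\delta^2$, for either sign. Let $\varsigma$ be the sign from the first accepted run, or $+1$ if there is none. It does not depend on $Z$, and
$$\mathbb E\|\hat\zeta_m-\varsigma\zeta_m\|^2\le\sum_{l\le L}\Big(1-\frac\delta4\Big)^{l-1}\frac{c\beta Vl^2}{\delta N}+\frac{c\beta V}{\delta^4N}\le\frac{c\beta V}{\delta^4N}.$$
This is (2).

*3. The two special cases.* For part 1, take $Z=Y(t)$.

For part 2, let $e_1,\dots,e_J$ be an orthonormal basis of the subspace. Give each subject that supplies $Z$ its own independent sites $T_1,\dots,T_S\sim\mu_j$, and put
$$Z=\frac1S\sum_{a=1}^SY(T_a)\sum_{k=1}^Je_k(T_a)\,e_k .$$
Then $\mathbb E[Z\mid X]=\Pi X^{(j)}$, so $\zeta_m=\Pi\psi_m^{(j)}$. Separating the diagonal and off-diagonal terms in $\|Z\|^2$ and using (A2),
$$\mathbb E\big[Y(t)^2\|Z\|^2\big]\le\mathbb E\big[Y(t)^2\|\Pi X^{(j)}\|_{(j)}^2\big]+\frac1S\int\sum_ke_k^2\,d\mu_j\le1+\frac JS .$$
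The same bound holds for $\mathbb E\|Z\|^2$. Now (3) follows from (2) and Pythagoras' theorem. ∎

**Proof of Prop. 4.** Let $\delta$ be such that (A3) holds for the given distribution.

*1. Moments.* By the Cauchy–Binet formula,
$$F(x)=\sum_{|I|=|J|}\Big(-\frac z{\gamma\lambda}\Big)^{|I|}(\det\mathbf Y_{IJ})^2,$$
where $I$ ranges over sets of subjects and $J$ over sets of sites. Embed $\mathbf Y$ in an infinite array, and let $\mathbf Y_h$ be its leading $h\times h$ block. Let $\mathcal F_{kl}$ be generated by the first $k$ subjects, the first $l$ sites and the corresponding $kl$ measurements. Put
$$\Phi_{kl}=\sum_{h\ge\max(k,l)}\frac{(-z)^h}{(h-k)!\,(h-l)!}\,\mathbb E\big[(\det\mathbf Y_h)^2\,\big|\,\mathcal F_{kl}\big].$$
Classify pairs of minors by their numbers $k$ of common subjects and $l$ of common sites. The minors are conditionally independent given what they share, so the counting used for (4) gives
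$$\mathbb EF=\Phi_{00},\qquad \mathbb E|F|^2=\sum_{k,l\ge0}\frac{\mathbb E|\Phi_{kl}|^2}{k!\,l!\,\gamma^k\lambda^l}.$$

The rows are independent given the sites, so Hadamard's inequality and (A2) give $\mathbb E(\det\mathbf Y_h)^4\le h^{2h}$. Moreover, $h!/(h-k)!\le2^hk!$ implies
$$\frac{h^h}{(h-k)!\,(h-l)!}\le\frac{(2e)^h\sqrt{k!\,l!}}{\sqrt{(h-\max(k,l))!}} .$$
For $|z|\le R=4/\delta$, the $L^2$ norms of the terms of $\Phi_{kl}$ therefore sum to at most $c_R\sqrt{k!\,l!}\,(2eR)^{k+l}$. This justifies the rearrangement for large $\gamma$ and $\lambda$. It also shows that, uniformly in $|z|\le R$,
$$\operatorname{Var}F=\gamma^{-1}\mathbb E|\Phi_{10}|^2+O(\gamma^{-2}+\lambda^{-1})=O(\gamma^{-1}). \tag{8}$$

*2. The first two terms.* Let $v(t)=\mathbb EY(t)^2$, and let $\sigma^2$ be the $\mu$-average of the error variance. Given the sites, the rows of $\mathbf Y_h$ are independent with second moment matrix $\Sigma_h$. The Leibniz formula gives
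$$\mathbb E[(\det\mathbf Y_h)^2\mid\text{sites}]=h!\det\Sigma_h.$$
Hence $\Phi_{00}=D_v$ by Lemma 1.

If the first row $y$ is also given, the conditional expectation becomes $(h-1)!\,y^\top\operatorname{adj}(\Sigma_h)\,y$. Average over the errors in $y$ and apply Lemma 1 with $k=1$, $Q=0$ and $f_1=g_1=X_1$. This gives
$$\Phi_{10}=-D_v(x)\big\{\langle X_1,(x-\Gamma)^{-1}X_1\rangle+\sigma^2z\big\}.$$
By continuity, at $x=\nu_m$ this equals $\varphi(X_1)$, where $\varphi(X)=-D_v'(\nu_m)\langle X,\psi_m\rangle^2$.

*3. Linearization.* Let $T=\gamma^{-1}\sum_i\varphi(X_i)$, with the sum over the subjects of one batch. Then $\operatorname{Var}T=\gamma^{-1}\mathbb E\varphi^2$. In $\mathbb E[F(\nu_m)T]$, the terms with $i\notin I$ sum to $\mathbb EF(\nu_m)\,\mathbb ET$, and those with $i\in I$ sum to $\gamma^{-1}\mathbb E\varphi^2$. By (8),
$$\operatorname{Var}(F(\nu_m)-T)=O(\gamma^{-2}+\lambda^{-1})=o(\gamma^{-1}).$$
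Since $\mathbb EF(\nu_m)=0$ and $G\gamma\sim N$, averaging over the batches yields
$$\bar F(\nu_m)=-D_v'(\nu_m)\Big\{\frac1{G\gamma}\sum_{i\le N^*}\langle X_i,\psi_m\rangle^2-\nu_m\Big\}+o_p(N^{-1/2}).$$
The term in braces is $O_p(N^{-1/2})$.

By (8) and the mean value inequality in $z$, $\bar F\to D_v$ in probability uniformly on $|z|\le3/\delta$. The derivatives then converge uniformly near $x=\nu_m$. By (6) and Lemma 2, $\hat x$ is a zero of $\bar F$ with probability tending to one, and $\hat x\to\nu_m$ in probability. As $D_v'(\nu_m)\ne0$, the mean value theorem gives
$$\hat x=\frac1{G\gamma}\sum_{i\le N^*}\langle X_i,\psi_m\rangle^2+o_p(N^{-1/2}).$$

Finally, $N^*$ is Poisson with mean $N-N^{2/3}$ and is independent of the subjects. Hence $P(1\le N^*\le N)\to1$ and $N-N^*=o_p(N)$. Since $\mathbb E\rho_m^4\le1$, the averages of $\langle X_i,\psi_m\rangle^2$ over $N^*$ and over $N$ subjects differ by $o_p(N^{-1/2})$. ∎

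**Conventions for the lower bounds.** It suffices to treat $p=2$ and $w_1=w_2=1/2$, with eigengap at least $1/64$. For general weights, put $w_*=\min(w_1,w_2)$, set the other elements to zero, and multiply $X^{(j)}$ and its errors by $(w_*/w_j)^{1/2}$. This multiplies the eigenvalues by $2w_*$ and $\psi_1^{(1)}$ by $(2w_1)^{-1/2}$.

The errors below are $\mathrm N(0,1/4)$. Each process is either bounded by $1/2$ or Gaussian with variance at most $1/4$, so (A2) holds. In every construction $\psi_1^{(1)}$ can be taken positive, and replacing $\hat\psi$ by $|\hat\psi|$ removes the sign from the loss.

We use the two-point bound (see Tsybakov, 2009, Chapter 2). If a target is constant on each of two families, with values at distance $\Delta$, then the maximal squared risk is at least $\Delta^2(1-\mathrm{TV})/4$. Here TV is the total variation distance between any two mixtures over the families. Summing this bound over disjoint cells is Assouad's lemma.

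For bump constructions, divide a $d$-dimensional cube into $J$ congruent subcubes. Let $b_1,\dots,b_J$ be the rescaled copies of a smooth function $b\ne0$ with $|b|\le1$ and support in the open cube. Put $a=c_0J^{-s/d}$. For small $c_0>0$, every sum $a\sum_l\omega_lb_l$ with $|\omega_l|\le1$ has $s$-Hölder norm at most one.

**Proof of Prop. 5.** The upper bounds follow from Prop. 2 and from (3), with $S-1$ in place of $S$. Piecewise polynomials of degree less than $\lceil s\rceil$ give a space of dimension $J\asymp(NS)^{d_1/(2s+d_1)}$ with squared approximation error $O(J^{-2s/d_1})$.

For the lower bound $N^{-1}$, let both elements be constant functions whose values are Gaussian with covariance
$$\frac1{16}\begin{pmatrix}2+\tau&1\\1&2\end{pmatrix},\qquad\tau\in\{0,\ c_0N^{-1/2}\}.$$
Even under complete observation, the Kullback–Leibler divergence is $O(c_0^2)$. Both $\nu_1$ and $\psi_1^{(1)}$ have nonzero derivative in $\tau$ at zero, so the two-point bound applies.

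For the remaining term we argue as for active regression (Castro et al., 2005). Take bumps on $\mathcal T_1$ with $\int b=0$ and $J\asymp(NS)^{d_1/(2s+d_1)}$. Let $X=\xi f_\omega/4$, where $\xi$ is a fair sign, $\omega\in\{\pm1\}^J$, and
$$f_\omega=1+a\sum_l\omega_lb_l\ \text{ on }\mathcal T_1,\qquad f_\omega=1\ \text{ on }\mathcal T_2.$$
The norm of $f_\omega$ does not depend on $\omega$. Flipping $\omega_l$ changes $\psi_1^{(1)}$ only on subcube $l$, by a squared distance of order $a^2/J$.

Reveal the signs $\xi_i$. For any sequential design, the chain rule bounds the divergence caused by this flip by $a^2$ times the expected number of measurements in subcube $l$. The average over $l$ is at most $a^2NS/J=O(c_0^2)$. Assouad's lemma, with Pinsker's and Jensen's inequalities, gives risk at least of order $a^2\asymp(NS)^{-2s/(2s+d_1)}$. ∎

**Proof of Prop. 6.** Use bumps on $\mathcal T_2$ with $b\ge0$. Let $\xi,\xi'_1,\dots,\xi'_J$ be independent fair signs, and put $X^{(1)}=\xi/4$. In each model below $\psi_1^{(1)}=1/(4\sqrt{\nu_1})$, so it is enough to separate the eigenvalues.

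*1. Deterministic sites.* Take $J\ge2n$ with $J\asymp n$. At least half of the open subcubes contain no site. Compare $X^{(2)}=\xi/4$ with $X^{(2)}=\xi(1+a\sum b_l)/4$, where the sum runs over these subcubes. The data have the same law, and the eigenvalues differ by an amount of order $a\asymp n^{-s/d_2}$.

*2. Independent sites.* Compare
$$P_0:\ X^{(2)}=a\sum_l\xi'_lb_l\qquad\text{with}\qquad P_\omega:\ X^{(2)}=a\xi\sum_l\omega_lb_l,$$
and mix the latter over uniform $\omega\in\{\pm1\}^J$. The leading eigenvalues are $1/32$ and $1/32+\frac12a^2\int b^2$.

Condition on the sites $T_{ik}$ and the signs $\xi_i$. Write $Y_{ik}$ for the measurements, and put
$$U_{il}=4a\xi_i\sum_kb_l(T_{ik})Y_{ik},\qquad W_{il}=4a^2\sum_kb_l(T_{ik})^2 .$$
The likelihood ratio of $P_\omega$ to $P_0$ is $\prod_{i,l}(1+\omega_l\tanh U_{il})$. Under $P_0$, the $U_{il}$ are independent and symmetric, and
$$v_{il}:=\mathbb E_0\tanh^2U_{il}\le\min(1,\,W_{il}+W_{il}^2)\le2W_{il}.$$
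Both $P_0$ and the mixture factor over the subcubes. Their chi-squared divergence in subcube $l$ is
$$\tfrac12\Big\{\prod_i(1+v_{il})+\prod_i(1-v_{il})\Big\}-1 .$$

As functions of the sites, the $v_{il}$ are independent across $i$, with mean at most $8a^2S/J$. The total Kullback–Leibler divergence is therefore at most $J\{\cosh(8a^2NS/J)-1\}$. For $J\asymp(NS)^{2d_2/(4s+d_2)}$, this is $O(c_0^4)$. The two-point bound gives risk at least of order $a^4\asymp(NS)^{-8s/(4s+d_2)}$. ∎

**Proof of Prop. 7.**

*1. Upper bound.* Put $K'=\min(K,\lfloor N^{1/4}\rfloor)$. For $2\le l\le K'$, form $\lfloor N/l^4\rfloor$ linked groups with exactly $l$ sites. This uses fewer than $N$ subjects and has depth at most $K$. Let $\hat a_l$ be the average of $\det A$ over the groups of size $l$. Apply step 2 to
$$P(x)=1+\sum_{l=2}^{K'}\frac{(-z)^l}{l!}\,\hat a_l .$$

By Lemma 1, $\mathbb EP$ is the Taylor polynomial of $D$ in $z$. Since $|D|\le e^{2|z|}$, Cauchy's estimate bounds the $l$-th Taylor coefficient by $(2e/l)^l$. Hadamard's inequality gives $\operatorname{Var}\hat a_l\le2l^{l+4}/N$. With $R=2/\delta$,
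$$\Big(\mathbb E\sup_{|z|\le R}|P-D|^2\Big)^{1/2}\le\sqrt{\frac2N}\sum_{l\ge2}\frac{R^l\,l^{l/2+2}}{l!}+\sum_{l>K'}\Big(\frac{2eR}l\Big)^l\le\frac{c_\delta}{\sqrt N}+\Big(\frac{c_\delta}{K'}\Big)^{K'}.$$
If $K'<K$, the last term is $O(N^{-1/2})$. Let $\eta=\sup_{\mathcal C}|P/D-1|$. By Lemma 2, and because the error never exceeds two, $|\hat\nu_1-\nu_1|\le4\eta$. Together with (6), this proves the upper bound.

*2. Two models.* The lower bound $N^{-1}$ was shown in the proof of Prop. 5. For the other term, put $L=K+1\ge3$ and partition $\mathcal T_2$ into sets $E_1,\dots,E_L$ of equal volume. Let $\xi_0,\dots,\xi_{L-1}$ be independent standard normal variables. In model $\pm$, put $\xi_L=\pm\xi_0$ and
$$X^{(1)}=\xi_0/2,\qquad X^{(2)}(t)=\omega(t)\,(\xi_{l-1}+\xi_l)/4\quad(t\in E_l).$$
The function $\omega:\mathcal T_2\to\{\pm1\}$ is a parameter, common to all subjects. We mix over independent fair values of $\omega$ on the cubes of a dyadic partition.

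*3. The mixtures cannot be distinguished.* This step uses switching of a signed graph (Zaslavsky, 1982). For fixed $\omega$, the two covariances differ only in their sign between $E_L$ and $\mathcal T_1\cup E_1$.

Condition on the design. Among its sites in $\mathcal T_2$, keep the edges between $E_l$ and $E_{l'}$ with $|l-l'|\le1$. No component of this subgraph meets both $E_1$ and $E_L$, since it would contain a path with at least $L>K$ vertices. Put $\tau=-1$ on the components that meet $E_L$, and $\tau=1$ at all other sites.

Take two sites $t,t'$ of one subject with nonzero covariance. Then $\tau(t)\tau(t')=-1$ exactly when one lies in $E_L$ and the other in $\mathcal T_1\cup E_1$. The data are Gaussian, so they have the same law under $(+,\omega)$ as under $(-,\tau\omega)$.

If distinct sites lie in distinct dyadic cubes, then $\omega$ and $\tau\omega$ have the same law on the sites. This event has probability tending to one as the partition is refined. Hence the total variation distance between the two mixtures tends to zero.

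*4. The eigenvalues differ.* Let $e_0,\dots,e_{L-1}$ be the standard basis of $\mathbb R^L$, and put $e_L=\pm e_0$. For every $\omega$, the nonzero eigenvalues of $8\Gamma$ are those of
$$B_\pm=e_0e_0^\top+\frac1{4L}\sum_{l=1}^L(e_{l-1}+e_l)(e_{l-1}+e_l)^\top .$$
The second summand is positive semidefinite with norm at most $1/L$. Thus the largest eigenvalue $y_\pm$ lies in $[1,1+1/L]$ and the others lie in $[0,1/L]$. In particular, (A3) holds.

In the characteristic polynomials $\chi_\pm$, only the two permutations that traverse the whole cycle depend on the sign. Hence $\chi_+-\chi_-=-4(4L)^{-L}$, and
$$4(4L)^{-L}=|\chi_-(y_+)|\le|y_+-y_-|\,(1+1/L)^{L-1}.$$
So $|y_+-y_-|\ge(4L)^{-L}$, which gives the lower bound for $\nu_1$.

*5. The first elements differ.* Let $\chi'$ be the common derivative of $\chi_\pm$. Let $\chi_0$ be the characteristic polynomial of $B_\pm$ with row and column $0$ deleted, which is also the same in both models. The leading unit eigenvector of $B_\pm$ has squared coordinate $v_0^2=\chi_0(y_\pm)/\chi'(y_\pm)$, and $v_0^2\ge y_\pm-1/L$. Therefore
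$$(\psi_1^{(1)})^2=\frac{2v_0^2}{y_\pm}=g(y_\pm)\ge1,\qquad g(y)=\frac{2\chi_0(y)}{y\,\chi'(y)} .$$

The roots of $\chi_0$ lie in $[0,1/L]$. The roots of $\chi'$ are nonnegative, and the largest, $y_*$, lies strictly between the two largest eigenvalues of either matrix. From $\chi'(y_*)/\chi_+(y_*)=0$ we obtain
$$\frac1{y_+-y_*}\ge\frac{L-1}{y_*},\qquad\text{so}\qquad y_*\ge1-\frac1L.$$
For $y$ between $y_-$ and $y_+$, it follows that $0<y-y_*\le2/L$ and
$$(\log g)'(y)\le\frac{L-1}{y-1/L}-\frac{L-1}y-\frac1{y-y_*}\le1-\frac L2\le-\frac12 .$$
The two values of $\psi_1^{(1)}$ therefore differ by at least $|y_+-y_-|/4$. The two-point bound completes the proof. ∎
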